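# Arbitrage-Free Pricing of Accuracy in Vector Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector data market sells $c$-approximate nearest neighbor queries and can charge more for a smaller factor $c$. We ask when a buyer can avoid this premium by combining coarse queries at other points. The buyer may adapt and mix accuracy tiers, the seller may give any valid answer, and the size of the database turns out to matter.

We give an explicit family of price curves that admit no arbitrage in $\mathbb R^m$. Among the power laws $c^{-E}$ with $E\ge0$, exactly those with $E\le m$ are arbitrage-free. We then determine, up to a factor polynomial in $m$, how many $c$-approximate queries replace one $a$-approximate query, for fixed $1<a<c$. For databases of $n$ vectors the number is $n(c/a)^m$, as long as $n$ is below a threshold exponential in $m$. With no bound on the size it is $\sin^{-m}\big(\arcsin\frac ac-\arcsin\frac1c\big)$.

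## I. Introduction

### A. Background and Motivation

Cheng, Dai, Ding, Lui and Huang [1] proposed a market whose products are approximate nearest neighbor (ANN) queries. A buyer names a vector and an approximation factor, and the seller quotes a price. Their framework groups queries partly by approximation factor and learns prices separately for each group. Accuracy is therefore sold in tiers, with no constraint linking their prices.

Markets for relational data do impose such a constraint: a buyer should not be able to derive an expensive answer from cheaper ones [3]. For ANN queries it is unclear what this requires. Repeating a coarse query is useless, because the seller can repeat the answer. Moving the query point, however, can force the seller to disclose a better vector.

The first difficulty is that a safe price must withstand every adaptive mixture of tiers.

**Key Question 1.** *How steeply can the price rise with accuracy before arbitrage appears?*

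The second is that a seller who must disclose a new vector may disclose a useless one. Every stored vector is a possible decoy.

**Key Question 2.** *How many coarse queries replace one accurate query on a database of $n$ vectors?*

The third is that a tariff may have to remain safe on databases of unknown size.

**Key Question 3.** *What is this exchange rate when the size is unrestricted?*

### B. Key Contributions

Let $a$ be the desired factor and $c>a$ the purchased one.

- **Safe Price Curves.** The price $V(c)=\int_0^{1/c}\frac{r^{m-1}}{1-r^2}\,dr$ is arbitrage-free, as is every flatter nonincreasing curve (Theorem 1). For power laws the critical exponent is exactly the dimension (Corollary 1).
- **Exchange Rate for Bounded Size.** For $n\le e^{\gamma m}$, where $\gamma=\gamma(a,c)>0$, the rate is $n(c/a)^m$ up to a factor $O(m\log n)$. This characterizes arbitrage-free finite menus to the same precision (Theorems 2 and 3). The main tool is an identity that turns an upgrade from $c$ to $a$ into a search with approximation factor $c/a$.
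- **Exchange Rate for Unbounded Size.** The rate remains finite, and we determine it up to a factor $O(m^2)$. Its exponential base is strictly larger than $c/a$ and stays above one as $a\to c$ (Theorem 4).

Section II discusses earlier work, and Section III sets up the model. Sections IV–VI answer the three questions in order. Section VII evaluates the formulas, and Section VIII lists what remains open. All proofs are in the appendices.

## II. Related Works

### A. Data Trading Methods

Arbitrage-free query pricing was developed by Koutris et al. [3] and by Deep and Koutris [4]. Accuracy has been priced for noisy linear queries [5] and noisy models [6], and Wu et al. [7] unify query and model pricing through the Blackwell order. In these settings a product has a prescribed answer or answer distribution. An ANN query specifies only a set of valid answers. The vector pricing systems of Cheng et al. [1] and Zhang et al. [2] learn prices to maximize reward, without an arbitrage constraint.

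### B. Black-Box Nearest Neighbor Access

Har-Peled et al. [8] explore a hidden point set by removing the balls that exact or approximate answers certify to be empty. Their bounds contain unspecified factors exponential in the dimension. Reconstruction on the hypercube is studied in [10], [11].

The closest work is that of Black and So [9]. They show that reconstructing $n$ points from *exact* answers takes, in the worst case, order $n$ times the kissing number of the norm. They also ask what happens with approximate oracles. Our Lemma 1 adapts the hidden-point argument of their Theorem 3.1. Like their algorithm, ours charges a batch of queries to each discovered point. Our task is to improve a single answer from an approximate oracle, and for this task we obtain the exact exponential base.

### C. Boosting Approximation Factors

Eisenbrand, Hähnle and Niemeier [12] boost a coarse closest-vector oracle for lattices by querying it on a covering; see also [13]. Pagh et al. [14] use spherical cap coverings for furthest neighbor search. Algorithm 2 follows this covering approach. Theorem 4 shows that it is nearly optimal among strategies whose query count is independent of $n$. Algorithm 1 is exponentially cheaper than all such strategies when $\log n=o(m)$. We know of no earlier determination of either rate.

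## III. System Model

### A. Vector Queries

A database is a nonempty finite set $S\subset\mathbb R^m$, where $m\ge3$. We write $|\cdot|$ for the Euclidean norm, $B(q,r)$ for an open ball, and $d(q,S)=\min_{x\in S}|q-x|$.

**Definition 1 (ANN Query).** For $c>1$, a *tier-$c$ query* at $q\in\mathbb R^m$ returns a vector $z\in S$ with
$$|q-z|\le c\,d(q,S).\tag{1}$$

**Remark 1.** A query in [1] returns $k$ records, each satisfying (1). We take $k=1$. If records may share an embedding, our lower bounds extend to any fixed $k\le n/2$, with $\lfloor n/k\rfloor$ in place of $n$: store every vector $k$ times and return $k$ copies of one vector.

### B. Buyer and Seller

*1) Seller.* The seller offers a set of tiers $\mathcal T\subseteq(1,\infty)$ at prices $p(c)>0$. It may return any answer satisfying (1), chosen with knowledge of the history.

*2) Buyer.* The buyer wants a tier-$a$ answer at a point $v$, which we translate to the origin. Thus $z\in S$ is *acceptable* if $|z|\le a\,d(0,S)$. The buyer knows a bound $n\ge2$ on $|S|$, where $n=\infty$ means no bound. A strategy buys queries adaptively, may randomize, and outputs one of the vectors it has received.

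A strategy has *reliability* $s$ if its output is acceptable with probability at least $s$, for every allowed database and every seller. Its *payment* is the supremum of its expected spending over the same databases and sellers.

### C. Problem Formulation

**Definition 2 (Arbitrage).** An arbitrage against $a\in\mathcal T$ is a strategy with some reliability $s$ and payment less than $s\,p(a)$. The price $p$ is *arbitrage-free* if no tier admits one.

The benchmark $s\,p(a)$ is the cost of buying the desired query with probability $s$.

**Definition 3 (Exchange Rate).** For $1<a<c$, let $N_n(c,a)$ be the least $N$ such that a strategy using at most $N$ queries, all of tier $c$, has reliability $2/3$.

Arbitrage exists whenever $p(a)>\frac32N_n(c,a)\,p(c)$. Throughout, $\kappa=c/a$.

## IV. Decoy Framework

### A. Framework Overview

All our lower bounds hide one good vector behind a set of decoys. A *hiding pair* for $a$ consists of a nonempty finite set $Y$ of at most $n-1$ unit vectors and a probability distribution $\nu$ on $B(0,1/a)$. A tier-$c$ query at $q$ *exposes* $x$ if $c|q-x|<d(q,Y)$. Define
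$$w(c)=\sup_q\ \nu\{x:\ c|q-x|<d(q,Y)\}.$$

**Lemma 1 (Hiding Bound).** *For every hiding pair, $N_n(c,a)\ge 2/(3w(c))$. If $p(c)\ge w(c)\,p(a)$ for all $c\in\mathcal T$, there is no arbitrage against $a$.*

Appendix A proves the lemma. It reduces adaptive mixtures of tiers to one inequality per tier.

### B. Theoretical Analysis

With one decoy $y$, we weight space by $|x-y|^{-m}$, the volume element of the quasihyperbolic metric [15]. Every tier-$c$ query away from $y$ then exposes the same mass, which is proportional to
$$V(c)=\int_0^{1/c}\frac{r^{m-1}}{1-r^2}\,dr.$$

**Theorem 1 (Safe Price Curves).** *Let $2\le n\le\infty$ and let $p$ be nonincreasing on $\mathcal T$. If $p/V$ is nondecreasing, then $p$ is arbitrage-free. This holds in particular if $c^mp(c)$ is nondecreasing. Moreover,*
$$N_n(c,a)\ge\frac23\cdot\frac{V(a)}{V(c)}\ge\frac23\,\kappa^m.$$

Theorem 1 concerns the worst case. The same prices prevent cheap *certification* of accuracy on every database.

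**Proposition 1 (Cost of a Certificate).** *Let $S$ be any database and let $y\in S\setminus\{0\}$. Suppose the seller answers queries of tiers $c_1,\dots,c_N$ with exact nearest neighbors, while promising only (1). Suppose $y$ is acceptable in every finite superset of $S$ for which these answers are valid. Then $\sum_i p(c_i)\ge p(a)$ for every price covered by Theorem 1.*

Both statements are proved in Appendix B.

## V. Regime I: Databases of Bounded Size

### A. Problem Reformulation

Fix a nearest neighbor $x\in S$ of the origin, and put
$$t=a^2x,\qquad \lambda=\frac{\kappa^2-1}{c^2-1}\in(0,1),\qquad \delta=\frac{(a-1)(c-a)}{(c+1)^2}.$$
To *probe* $q$ means to buy a tier-$c$ query at the contracted point $\lambda q$.

**Lemma 2 (Contraction).** *If probing $q$ returns an unacceptable vector $z$, then*
$$|q-z|<\kappa\,|q-t|\qquad\text{and}\qquad|q-t|>\delta|x|.$$

Appendix C gives the proof. Until the buyer succeeds, the seller therefore behaves like a $\kappa$-approximate oracle that is concealing the point $t$.

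For a set $Y$ of known vectors, define
$$H(Y)=\{q:\ \kappa|q-t|\le d(q,Y)\}.$$
A probe in $H(Y)$ is a *hit*. By Lemma 2, a hit returns a vector that is acceptable or new.

### B. Algorithm Design: CAP

*1) Probing at all scales.* Let $y_1$ be the answer at the origin and let $\rho=|y_1|$, so that $\rho/c\le|x|\le\rho$. Set
$$r_0=\frac{\delta\rho}{c},\qquad r_1=\frac{\kappa-1}{\kappa+1}\,r_0,\qquad r_2=\frac{\kappa+1}{\kappa-1}(a+1)\rho,$$
$$L=\ln\frac{r_2}{r_1},\qquad M=\lceil4mL\kappa^m\ln(3n)\rceil.$$
The number $L>1$ depends only on $a$ and $c$. Let $P_y$ be the law of $y+ru$, where $u$ is a uniform unit vector and, independently, $\ln r$ is uniform on $[\ln r_1,\ln r_2]$. Every discovered vector $y$ receives $M$ probes from $P_y$.

*2) Replacing a wasted hit.* The seller can absorb a hit by disclosing a new decoy. Repeating all probes after each disclosure would cost an extra factor $n$. We repeat only those that point roughly toward the probe $o$ that caused the disclosure. Let
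$$\eta=\frac{\kappa-1}{2\kappa}\sqrt{1-\kappa^{-2}},\qquad K(y,o)=\{q:\ \langle q-y,e\rangle\ge\eta|q-y|\},$$
where $e$ is the unit vector from $y$ toward $o$, chosen arbitrarily if $o=y$. The fraction $f=P_y(K(y,o))$ does not depend on $y$ or $o$.

We use these cones in the *sparse case* $n\le(1-\eta^2)^{-(m-1)/2}$. Otherwise we take $K(y,o)=\mathbb R^m$ and $f=1$.

> **Algorithm 1: Contract and Probe (CAP)**
>
> 1. Buy a query at $0$ and receive $y_1$. If $y_1=0$, return it.
> 2. Set $Y=\{y_1\}$. Enqueue the point mass at $y_1$ and $M$ copies of $P_{y_1}$.
> 3. While the queue is nonempty, remove a distribution, draw $q$ from it, and probe $q$. If the answer $z$ is not in $Y$:
>    - for each $y\in Y$, enqueue $\lceil fM\rceil$ copies of $P_y$ conditioned on $K(y,q)$;
>    - add $z$ to $Y$, and enqueue the point mass at $z$ and $M$ copies of $P_z$.
> 4. Return a shortest vector in $Y$.

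### C. Theoretical Analysis

The next lemma bounds the chance of a hit for any arrangement of the decoys.

**Lemma 3 (Mass of the Hit Region).** *Suppose $y_1$ is unacceptable. Let $Y\ni y_1$ have at most $n$ points, all farther than $r_0$ from $t$. Let $Y'\subseteq Y$, and if $Y'$ is nonempty let $o\in H(Y')$. Then*
$$\sum_{y\in Y'}P_y\big(H(Y)\cap K(y,o)\big)+\sum_{y\in Y\setminus Y'}P_y\big(H(Y)\big)\ \ge\ \frac1{4mL\kappa^m}.$$

**Theorem 2 (Query Bound of CAP).** *For $2\le n<\infty$, Algorithm 1 has reliability $2/3$ and buys $O(Lm\,n^2\kappa^m\log n)$ queries. In the sparse case it buys $O(Lm\,n\kappa^m\log n)$ queries. The implied constants are absolute.*

Appendix D proves both statements. For fixed $a$ and $c=a(1+1/m)$, the bound is polynomial in $m$ and $n$. For fixed tiers, the linear dependence on $n$ is necessary.

**Theorem 3 (Exchange Rate for Bounded Size).** *For every finite $\mathcal T$ there are constants $C_1,C_2,\gamma>0$, depending only on $\mathcal T$, such that the following hold whenever $2\le n\le e^{\gamma m}$.*

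1. *For all $a<c$ in $\mathcal T$,*
$$C_1\,n\,(c/a)^m\ \le\ N_n(c,a)\ \le\ C_2\,(m\ln n)\,n\,(c/a)^m.$$
2. *A nonincreasing price is arbitrage-free if $p(a)/p(c)\le C_1n(c/a)^m$ for all $a<c$. It admits arbitrage if $p(a)/p(c)>\frac32C_2(m\ln n)\,n(c/a)^m$ for some $a<c$.*

The proof is in Appendix E. Up to the factor $O(m\log n)$, a seller can thus audit a menu by comparing its tiers in pairs.

## VI. Regime II: Databases of Unbounded Size

### A. Algorithm Setup

Without a size bound, the buyer cannot wait for the seller to run out of decoys. Any answer $z$ at $q$ satisfies $|z|\le|q|+c|q-x|$, so we look for a query at which this sum is at most $a|x|$. Define
$$\alpha=\arcsin\frac1c,\qquad\beta=\arcsin\frac ac,\qquad\theta=\beta-\alpha.$$
A ray from the origin contains such a query exactly when its angle with $x$ is at most $\theta$.

### B. Algorithm Design: Radial Sweep

Let $\sigma_d(\varphi)$ be the normalized measure of a cap of angular radius $\varphi$ on the unit sphere of $\mathbb R^{d+1}$. Put
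$$\theta'=\Big(1-\frac1m\Big)\theta,\qquad\Delta=\frac{\theta\cos\beta}{2m},\qquad I=\Big\lceil\frac{\ln(c/\cos\beta)}{\ln(1+\Delta)}\Big\rceil.$$

> **Algorithm 2: Radial Sweep**
>
> 1. Buy a query at $0$, and let $\rho$ be the length of the answer. If $\rho=0$, return it.
> 2. Draw $\lceil2/\sigma_{m-1}(\theta')\rceil$ independent uniform unit vectors.
> 3. For each such vector $u$ and each $0\le i\le I$, buy a tier-$c$ query at $\rho(1+\Delta)^{-i}u$.
> 4. Return a shortest vector received.

### C. Theoretical Analysis

**Theorem 4 (Exchange Rate for Unbounded Size).** *There is an absolute constant $C$ such that, for all $1<a<c$,*
$$\frac43\,\sin^{-(m-1)}\theta\ \le\ N_\infty(c,a)\ \le\ \frac{C\,m^2\ln(2c/\cos\beta)}{\theta\cos\beta}\,\sin^{-(m-1)}\theta.$$

Since $\sin\theta<\sin\beta=a/c$, the base is larger than in Regime I. Since also $\sin\theta<\cos\alpha$, any improvement on a fixed tier $c$ takes at least $(1-c^{-2})^{-(m-1)/2}$ queries, however small the improvement is.

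**Corollary 1 (Critical Exponent).** *Let $\mathcal T=(1,\infty)$, $2\le n\le\infty$ and $E\ge0$. The price $p(c)=c^{-E}$ is arbitrage-free if and only if $E\le m$.*

Both results are proved in Appendix F.

## VII. Numerical Illustration

Table I evaluates the formulas; it does not report experiments. The last column is a price ratio that Theorem 1 certifies at $m=128$, the dimension of the SIFT vectors used in [1].

**Table I. Exponential bases and safe price ratios.**

| $c$ | $a$ | Regime I base $c/a$ | Regime II base $1/\sin\theta$ | $(c/a)^{128}$ |
|---|---|---|---|---|
| 2 | 1.9 | 1.053 | 1.50 | $7.1\times10^{2}$ |
| 2 | 1.5 | 1.333 | 3.14 | $9.8\times10^{15}$ |
| 2 | 1.1 | 1.818 | 17.0 | $1.7\times10^{33}$ |
| 1.2 | 1.1 | 1.091 | 5.76 | $6.9\times10^{4}$ |

Well-separated tiers can be priced almost independently in high dimension. This conclusion concerns guaranteed accuracy. A buyer who is content with good average behavior on a particular index may spend much less.

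## VIII. Conclusion

The dimension determines how steeply accuracy can be priced. The exchange rate between two tiers first grows linearly with the database size, as $n(c/a)^m$, and eventually saturates at $\sin^{-m}\theta$. Both rates are tight up to factors polynomial in $m$.

For sizes between the two regimes, our upper and lower bounds do not match exponentially. Other norms, and menus that price retrieval size together with accuracy, also remain open.

## Appendix A. Cap Estimates and Proof of Lemma 1

We use the standard estimates
$$\frac{\sin^d\varphi}{\pi d}\le\sigma_d(\varphi)\le\frac12\sin^d\varphi\qquad(d\ge1,\ 0\le\varphi\le\pi/2).\tag{2}$$
To check them, write $\sigma_d(\varphi)=\int_0^\varphi\sin^{d-1}\chi\,d\chi\big/\int_0^\pi\sin^{d-1}\chi\,d\chi$. The substitution $\sin\chi=\sin\varphi\sin\psi$ turns the numerator into
$$\sin^d\varphi\int_0^{\pi/2}\sin^{d-1}\psi\,\frac{\cos\psi}{\cos\chi}\,d\psi.$$
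Now use $\cos\psi\le\cos\chi\le1$.

*Proof of Lemma 1.* Fix a strategy of reliability $s$. In the *reference run*, the database is $Y$ and the seller returns a nearest point, with a fixed rule for ties. Let $(q_i,c_i)$ be the queries bought in this run.

Draw $x\sim\nu$ independently, and run the strategy with the same coins on $Y\cup\{x\}$. The seller returns $x$ if the query exposes it. Otherwise it returns the nearest point of $Y$ under the same rule. In both cases the answer satisfies (1).

Only $x$ is acceptable, since $a|x|<1$. The two runs agree until $x$ is returned, so success requires some query of the reference run to expose $x$. The reference run is independent of $x$, and a union bound gives
$$s\le\mathbb E\sum_iw(c_i).$$
This proves the bound on $N_n$. Under the price hypothesis, it also shows that the expected spending in the reference run is at least $s\,p(a)$. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

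Let $\omega$ be the area of the unit sphere in $\mathbb R^m$. For a unit vector $y$, let $\mu(dx)=\omega^{-1}|x-y|^{-m}dx$.

The Poisson kernel has mean one [16, Ch. 1]. That is, for $r<1$ the average of $|ru-y|^{-m}$ over unit vectors $u$ equals $1/(1-r^2)$. Hence $\mu(B(0,1/c))=V(c)$. The measure $\mu$ is invariant under rotations and dilations about $y$, so
$$\mu\big(B(q,|q-y|/c)\big)=V(c)\qquad\text{for every }q\ne y.\tag{3}$$
For $q=y$ the ball is empty.

*Proof of Theorem 1.* Take $Y=\{y\}$, and let $\nu$ be $\mu$ restricted to $B(0,1/a)$ and normalized. By (3),
$$w(c)\le\min\{1,\ V(c)/V(a)\}.$$
For $c\le a$ we have $p(c)\ge p(a)$. For $c>a$ we have $p(c)\ge p(a)V(c)/V(a)$. Lemma 1 now gives arbitrage-freeness and the first bound on $N_n$. The remaining claims follow because
$$c^mV(c)=\int_0^1\frac{r^{m-1}}{1-r^2/c^2}\,dr$$
decreases in $c$. ∎

*Proof of Proposition 1.* Scale so that $|y|=1$, and let $z_i$ be the answer at $q_i$. Adding any $x\in B(0,1/a)$ to $S$ makes $y$ unacceptable, so it must invalidate some answer. For that answer,
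$$c_i|q_i-x|<|q_i-z_i|\le|q_i-y|.$$
The balls $B(q_i,|q_i-y|/c_i)$ therefore cover $B(0,1/a)$, and (3) gives $\sum_iV(c_i)\ge V(a)$. If some $c_i\le a$, that query alone costs at least $p(a)$. Otherwise, sum the inequalities $p(c_i)\ge p(a)V(c_i)/V(a)$. ∎

## Appendix C. Proof of Lemma 2

For all $q,x,z\in\mathbb R^m$,
$$c^2|\lambda q-x|^2-|\lambda q-z|^2=\lambda\big(\kappa^2|q-a^2x|^2-|q-z|^2\big)-(1-\lambda)\big(|z|^2-a^2|x|^2\big).\tag{4}$$
To verify this, expand both sides:

- The $|q|^2$ terms agree because $(c^2-1)\lambda=\kappa^2-1$.
- The terms linear in $q$ are both $-2\lambda\langle q,c^2x-z\rangle$.
- Both coefficients of $|z|^2$ are $-1$.
- The coefficient of $|x|^2$ on the right is $a^2(1+\lambda(c^2-1))=c^2$.

The left side of (4) is nonnegative by (1). If $|z|>a|x|$, the first bracket on the right must therefore be positive. This is the first claim.

For the second, put $b=\lambda a^2=(c^2-a^2)/(c^2-1)\in(0,1)$, so that $\lambda t=bx$. Then
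$$|z|\le|\lambda q|+c|\lambda q-x|\le\big(b+c(1-b)\big)|x|+(c+1)\lambda|q-t|.$$
Here $b+c(1-b)=1+\frac{a^2-1}{c+1}=a-(c+1)\delta$. Thus $|z|>a|x|$ implies $\lambda|q-t|>\delta|x|$, and $\lambda<1$. ∎

## Appendix D. Proofs of Lemma 3 and Theorem 2

In the sparse case, (2) gives $f\le\frac12(1-\eta^2)^{(m-1)/2}$, so $nf\le1/2$.

*Proof of Lemma 3.* We integrate along rays from $t$, and charge each ray to the decoy that ends it.

**Step 1: the mass of one ray.** For a unit vector $u$, the function $\tau\mapsto d(t+\tau u,Y)-\kappa\tau$ is continuous, is positive at $0$, and decreases at rate at least $\kappa-1$. Let $\ell=\ell(u)$ be its zero. Then $t+\tau u\in H(Y)$ for $0\le\tau\le\ell$. Let $y(u)$ be a point of $Y$ nearest to $t+\ell u$, with ties broken by a fixed order.

Since $a|x|<\rho$, we have $|t-y_1|\le(a+1)\rho$. Therefore
$$r_0-\ell\le\kappa\ell\le(a+1)\rho+\ell.$$
For $q=t+\tau u$ with $0\le\tau\le\ell$, the triangle inequality now gives
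$$r_1\le(\kappa-1)\ell\le|q-y(u)|\le(\kappa+1)\ell-\tau\le r_2.$$
So the density of $P_{y(u)}$ at $q$ is $1/(L\omega|q-y(u)|^m)$.

Use polar coordinates about $t$, with normalized measure on directions. The segment in direction $u$ contributes to $P_{y(u)}$ at least
$$\frac1L\int_0^\ell\frac{\tau^{m-1}\,d\tau}{((\kappa+1)\ell-\tau)^m}=\frac1L\int_0^{1/\kappa}\frac{\zeta^{m-1}}{1+\zeta}\,d\zeta\ \ge\ \frac1{2mL\kappa^m},\tag{5}$$
where $\zeta=\tau/((\kappa+1)\ell-\tau)$.

**Step 2: half of the rays stay in every cone.** We show that, for at least half of all directions $u$, the whole segment lies in $K(y,o)$ for every $y\in Y'$. This is trivial outside the sparse case.

Let $y\in Y'$ and $g=\sqrt{1-\kappa^{-2}}$. We have $|o-t|\le|o-y|/\kappa$ and $t\ne y$, so $o\ne y$. Let $e_y$ be the unit vector from $y$ toward $o$. Seen from $y$, the closed ball of radius $|o-y|/\kappa$ about $o$ has half-angle $\arcsin(1/\kappa)$. It contains $t$, so
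$$\langle t-y,e_y\rangle\ge g|t-y|.$$

For $q=t+\tau u$ on the segment, $\kappa\tau\le|q-y|\le|t-y|+\tau$. Hence $\tau\le|t-y|/(\kappa-1)$ and $|q-y|\le\kappa|t-y|/(\kappa-1)$. If $\langle u,e_y\rangle\ge-\eta$, then
$$\langle q-y,e_y\rangle\ge\Big(g-\frac\eta{\kappa-1}\Big)|t-y|\ge\frac g2|t-y|\ge\eta|q-y|,$$
so $q\in K(y,o)$. Each $y\in Y'$ excludes a fraction $f$ of the directions, and $nf\le1/2$.

Integrating (5) over the remaining directions proves the lemma. ∎

*Proof of Theorem 2.* At most $n$ vectors are discovered, so the number of queries is at most
$$1+n(M+1)+\binom n2\lceil fM\rceil=O(n^2M).$$
In the sparse case $nf\le1/2$. Also $n\le\kappa^{m-1}\le M$ there, because $\eta^2\le1-\kappa^{-2}$. The count is then $O(nM)$.

For reliability, condition on $y_1$ and assume it is unacceptable. Let $y_j$ be the $j$th vector discovered, and let $T_j$ be the step at which it arrives. Call a probe a hit if it lies in $H(Y)$ for the set $Y$ known just before it. Let $h_i$ be the conditional probability, given the past, that step $i$ is a hit, with $h_i=0$ after termination. Define the event
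$$F_j=\Big\{y_j\text{ exists, no step after }T_j\text{ is a hit, and }\sum_{i>T_j}h_i\ge\ln(3n)\Big\}.$$
Condition on the history through $T_j$. Since $(1-h)e^h\le1$, the process
$$\mathbf 1[\text{no hit in steps }T_j+1,\dots,k]\cdot\exp\Big(\sum_{T_j<i\le k}h_i\Big),\qquad k\ge T_j,$$
is a nonnegative supermartingale starting at $1$. Markov's inequality gives $\Pr(F_j)\le1/(3n)$. It remains to show that failure implies some $F_j$.

Suppose the algorithm fails, so that every answer is unacceptable. Let $Y^*$ be the final set. Each $y\in Y^*$ was itself probed, so Lemma 2 gives $|y-t|>\delta|x|\ge r_0$. Lemma 2 also shows that every hit delivered a new vector.

If there was a hit, let $o$ be the last one, let $y_j$ be the vector it delivered, and put $Y'=\{y_1,\dots,y_{j-1}\}$. Then $o\in H(Y')$. If there was no hit, put $j=1$ and $Y'=\emptyset$. In both cases no step after $T_j$ is a hit.

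After $T_j$, the algorithm draws at least $\lceil fM\rceil$ probes from $P_y(\cdot\mid K(y,o))$ for each $y\in Y'$. It also draws $M$ probes from $P_y$ for each $y\in Y^*\setminus Y'$. At every step, $H(Y)\supseteq H(Y^*)$. Lemma 3, applied to the realized $Y^*$, $Y'$ and $o$, therefore gives
$$\sum_{i>T_j}h_i\ge\frac M{4mL\kappa^m}\ge\ln(3n).$$
So $F_j$ occurs, and the failure probability is at most $n\cdot\frac1{3n}=\frac13$. ∎

## Appendix E. Proof of Theorem 3

Fix $a\in\mathcal T$. If $a$ is the largest tier, every query costs at least $p(a)$ and there is nothing to prove. Otherwise let $c_0$ be the next larger tier. We construct one hiding pair with $w(c)=O\big(1/(n(c/a)^m)\big)$ for all $c>a$ in $\mathcal T$.

**Step 1: the hiding pair.** Fix $r_*\in(1/c_0,1/a)$, and set
$$\lambda_*=\frac{c_0^2r_*^2-1}{c_0^2-1},\qquad Q=\frac{c_0+1}{c_0-1},\qquad\varepsilon=\frac{\lambda_*^2}{8Q^2}.$$
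We require
$$\gamma\le\min\Big\{\frac{\varepsilon^2}3,\ \frac{(c_0^2-1)\lambda_*^2}{24}\Big\}.$$

Take a maximal set of unit vectors with pairwise inner products at most $\varepsilon$. The caps of radius $\arccos\varepsilon$ about them cover the sphere. By (2), the set has at least $(1-\varepsilon^2)^{-(m-1)/2}\ge e^{\varepsilon^2m/3}\ge n$ members. Let $Y$ consist of $n-1$ of them.

Choose $r\in[r_*,1/a)$ with $r^m\ge a^{-m}/2$. For $y\in Y$, let $\nu_y$ be the law of
$$x=r^2y+r\sqrt{1-r^2}\,u,$$
where $u$ is a uniform unit vector orthogonal to $y$. Then $|x|=r$. Let $\nu$ be the average of the $\nu_y$.

**Step 2: exposure near one decoy.** Fix a tier $c>a$. Put $R=c^2r^2$ and $\Lambda=(R-1)/(c^2-1)$. This quantity increases in both $c$ and $r$, so $\lambda_*\le\Lambda<1$.

Write $q=\xi y+q_\perp$ with $q_\perp\perp y$. Exposure implies $c^2|q-x|^2<|q-y|^2$, which expands to
$$2c^2r\sqrt{1-r^2}\,\langle q_\perp,u\rangle>(c^2-1)\big(|q_\perp|^2+(\xi-\Lambda)^2+\Lambda(1-\Lambda)\big).$$
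Thus $q_\perp\ne0$, and its angle $\varphi$ with $u$ is acute. Apply the AM–GM inequality on the right, and use $c^4r^2(1-r^2)=R(c^2-1)(1-\Lambda)$. This gives
$$\cos^2\varphi>\frac{(c^2-1)\big((\xi-\Lambda)^2+\Lambda(1-\Lambda)\big)}{R(1-\Lambda)}\ \ge\ 1-\frac{1-(c^2-1)(\xi-\Lambda)^2}{R}.$$
Now apply (2) with $d=m-2$. Since $R^{-(m-2)/2}\le2c^2\kappa^{-m}$,
$$\nu_y\{x\text{ is exposed by }q\}\le c^2\kappa^{-m}\exp\Big(-\frac{(m-2)(c^2-1)(\xi-\Lambda)^2}2\Big).\tag{6}$$

**Step 3: one query serves few decoys.** If $q$ exposes any point of length $r$, then $c(|q|-1)<|q|+1$, so $|q|<Q$. Let $A=\{y\in Y:\langle q,y\rangle\ge\lambda_*/2\}$. Then
$$\frac{\lambda_*|A|}2\le Q\,\Big|\sum_{y\in A}y\Big|\le Q\sqrt{|A|+\varepsilon|A|^2},$$
which gives $|A|\le1/\varepsilon$.

For $y\notin A$ we have $|\xi-\Lambda|\ge\lambda_*/2$. Since $m-2\ge m/3$, the exponential in (6) is then at most $e^{-\gamma m}\le1/n$. Averaging over $Y$,
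$$w(c)\le\frac{c^2(1+1/\varepsilon)}{(n-1)\kappa^m}\le\frac{C}{n\kappa^m},$$
where $C$ depends only on $\mathcal T$.

**Step 4: conclusion.** Take $C_1=2/(3C)$. Lemma 1 gives the lower bound in part 1. It also gives the sufficient condition in part 2, since $p(c)\ge p(a)\ge w(c)p(a)$ for tiers $c\le a$.

Finally, decrease $\gamma$ so that $\gamma\le\eta^2/3$ for every pair of tiers. Every pair is then in the sparse case. Theorem 2 gives the upper bound, and with it the stated arbitrage. ∎

## Appendix F. Proofs of Theorem 4 and Corollary 1

Let $u$ be a unit vector at angle $\varphi$ to $x\ne0$, and let $b\ge0$. Then
$$|bu-x|^2=(|x|\cos\varphi-b)^2+|x|^2\sin^2\varphi.$$
Cauchy–Schwarz with the unit vector $(\sin\alpha,\cos\alpha)$ gives
$$b+c|bu-x|\ge c|x|\sin(\varphi+\alpha).\tag{7}$$
For $\varphi\le\pi/2-\alpha$, equality holds at $b=|x|\cos(\varphi+\alpha)/\cos\alpha$. For fixed $b$, the left side of (7) is nondecreasing in $\varphi\in[0,\pi]$.

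*Lower bound in Theorem 4.* Take $r\in(1/c,1/a)$ and $0<\varepsilon<\min\{1-r,\ cr-1\}$. Let $Y$ be a finite $\varepsilon$-net of the unit sphere, and let $\nu$ be uniform on the sphere of radius $r$.

Write $q=bu$, so that $d(q,Y)\le|1-b|+\varepsilon$. If $b\ge1$, then $c|q-x|\ge b-r>b-1+\varepsilon$, and nothing is exposed. If $b<1$, exposure implies $b+c|q-x|<1+\varepsilon$. By (7) and monotonicity, the angle between $u$ and $x$ is then less than
$$\varphi_0=\arcsin\frac{1+\varepsilon}{cr}-\alpha.$$
Thus $w(c)\le\frac12\sin^{m-1}\varphi_0$ by (2). Apply Lemma 1, and let $\varepsilon\to0$ and $r\to1/a$, so that $\varphi_0\to\theta$.

*Upper bound in Theorem 4.* Let $x$ be a nearest neighbor of the origin. We may assume $\rho>0$, and then $\rho/c\le|x|\le\rho$. With probability at least $1-e^{-2}>2/3$, some sampled direction $u$ lies within angle $\theta'$ of $x$.

The radius $b=|x|\cos(\theta'+\alpha)/\cos\alpha$ lies in $[\rho\cos\beta/c,\ |x|]$. So some queried radius $b'$ satisfies $|b-b'|\le\Delta|x|$. By the equality case of (7) and monotonicity, the answer $z$ at $b'u$ satisfies
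$$|z|\le b'+c|b'u-x|\le|x|\big(c\sin(\beta-\theta/m)+(c+1)\Delta\big).$$
Concavity gives $c\sin(\beta-\theta/m)\le a-c\,\theta\cos\beta/m=a-2c\Delta$. Hence $|z|\le a|x|$.

Concavity also gives $\sin\theta'\ge(1-1/m)\sin\theta$. By (2), there are therefore $O(m\sin^{-(m-1)}\theta)$ directions. Each receives
$$I+1=O\Big(\frac{m\ln(2c/\cos\beta)}{\theta\cos\beta}\Big)$$
queries, which proves the bound. ∎

*Proof of Corollary 1.* Theorem 1 covers $E\le m$. For $E>m$, fix $m$ and $a=2$, and let $c\to\infty$. Then $\theta\sim1/c$ and $\cos\beta\to1$, so
$$N_n(c,2)\le N_\infty(c,2)=O_m(c^m\log c).$$
The corresponding payment is $O_m(c^{m-E}\log c)$. It tends to zero, and so eventually falls below $\frac23p(2)$. ∎
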